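# Moving window forecasts of stationary sequences: an exact bandwidth condition for strong Cesàro consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel regression estimates are used to forecast a stationary sequence $(X_n,Y_n)$ with square integrable response. The only assumption on the dependence is that, given $X_n$, the remote past does not affect the conditional mean of $Y_n$. This covers the autoregression of every stationary Markov chain, and every absolutely regular sequence. Let the kernel be radial, nonincreasing and integrable, continuous at the origin but with a jump elsewhere, as the naive kernel is. Let $nh_n^d\to\infty$, with $h_n-h_{n+1}$ of exact order $h_n/n$. We show that the Cesàro means of the squared estimation errors at the next design point tend to zero almost surely for all such sequences if and only if $\sum n^{-1}\exp(-\varepsilon nh_n^d)<\infty$ for every $\varepsilon>0$. Thus the usual bandwidths $n^{-\gamma}$ are consistent, and the critical order of $nh_n^d$ is $\log\log n$. For convergence in mean, an exact condition is given in a larger class of monotone bandwidths.

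*Key words and phrases:* Nonparametric regression estimation, naive kernel, stationary sequence, universal consistency, Cesàro summability, Hardy's inequality, bisection.

## 1. Introduction

Let $(X_n,Y_n)_{n\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^d\times\mathbb R$ with $EY_0^2<\infty$. Let $\mu$ be the distribution of $X_0$, and let $m(x):=E(Y_0\mid X_0=x)$. For a kernel $K$, bandwidths $h_n>0$ and a fixed $\delta\in(0,1]$, consider
$$m_n(x):=\frac{\sum_{i=1}^nY_iK_{h_n}(x-X_i)}{\max\{\delta,\sum_{i=1}^nK_{h_n}(x-X_i)\}},\qquad K_h:=K(\cdot/h).\tag{1.1}$$
This is the estimate of Nadaraya (1964) and Watson (1964), with the denominator used by Spiegelman and Sacks (1980). For the naive kernel, the indicator of the unit ball, it is the plain moving window average.

For independent observations one usually studies $\int|m_n-m|^2d\mu$. Following Stone (1977), Devroye and Wagner (1980) and Spiegelman and Sacks (1980) proved that its expectation tends to zero for all distributions. Almost sure (a.s.) convergence was obtained by Devroye and Krzyżak (1989) for bounded responses, by Walk (2002) for the naive kernel with piecewise constant bandwidths, and by Walk (2005) for smooth kernels with bandwidths such as $n^{-\gamma}$. Hansmann *et al.* (2019) gave further extensions, and Györfi *et al.* (2002) is a general reference. Walk (2005) first proves Cesàro summability of the integrated estimate, and needs smoothness only in a subsequent Tauberian step. He leaves the naive kernel open. This suggests asking how much holds for the naive kernel at the level of Cesàro means, and whether independence is needed there at all.

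For general ergodic sequences the criterion has to be changed, because no estimate makes the integrated error vanish universally (Nobel (1999)). A forecaster needs the estimate only at $X_{n+1}$. Even there, a.s. convergence for all stationary ergodic Markov chains is impossible (Ryabko (1988), Györfi *et al.* (1998)). As is customary in sequential prediction, we therefore consider
$$\Delta_n:=\frac1n\sum_{i=1}^n|m_i(X_{i+1})-m(X_{i+1})|^2 .\tag{1.2}$$
If the sequence is ergodic and $\Delta_n\to0$ a.s., the average squared forecast error converges a.s. to $E|Y_0-m(X_0)|^2$.

The general positive results in the literature concern specially designed procedures. Morvai and Weiss (2011) use recurrence times of quantized patterns. Biau *et al.* (2010) aggregate infinitely many moving window estimates and assume a fourth moment. Both papers estimate the conditional mean given the whole past. Kulkarni *et al.* (2002) allow arbitrary designs, but use data-dependent smoothing parameters, a continuous $m$ and conditionally independent responses.

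The moving window estimate faces a specific obstacle. A design that depends on earlier responses can sort these responses by bisection, so that the positive ones lie on one side of a point and the negative ones on the other. A window whose edge passes through this point is badly biased. The phenomenon is known from online learning of thresholds (Littlestone (1988), Rakhlin *et al.* (2015)); for nearest neighbor rules under adaptive sampling see Bhattacharjee *et al.* (2025).

We show that stationarity overcomes this obstacle if the bandwidth keeps moving. To place the edge of the window correctly, the process must know $h_n$ very precisely, and hence must nearly know $n$. A stationary process can do so only by chance. We determine exactly when this chance is negligible.

Assume condition (2.1) below on the remote past, $nh_n^d\to\infty$ and $h_n-h_{n+1}\asymp h_n/n$. Then, for a monotone radial kernel with a jump, $\Delta_n\to0$ a.s. holds universally if and only if the series (2.3) converge (Theorem 2.1). In particular the naive kernel with $h_n=n^{-\gamma}$, $0<\gamma d<1$, is consistent for every stationary Markov autoregression with a second moment. No mixing, density or continuity of $m$ is required. Bandwidths that are constant on dyadic blocks fail, even in mean (Theorem 2.2). For bounded data, martingale difference errors and Lipschitz $m$, the usual rate is attained up to logarithms (Theorem 2.3). All these results concern (1.2), not the integrated error.

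Section 2 states the results, and Section 3 gives the proofs.

## 2. Results

Put $\mathcal F_n:=\sigma((X_i,Y_i):i\le n)$, and let $\|\cdot\|$ be any norm on $\mathbb R^d$.

**DEFINITION 2.1.** A stationary sequence with $EY_0^2<\infty$ is *admissible* if
$$E(Y_0\mid X_0,\mathcal F_{-v})\to m(X_0)\quad\text{in }L_2\qquad(v\to\infty).\tag{2.1}$$
The estimate is *strongly* [*weakly*] *universally Cesàro consistent* if $\Delta_n\to0$ a.s. [$E\Delta_n\to0$] for every admissible sequence.

Condition (2.1) holds for martingale difference errors, that is, if $E(Y_0\mid X_0,\mathcal F_{-1})=m(X_0)$. It holds if $(Z_n)$ is a stationary Markov chain of order $d$, $Y_n=Z_n$ and $X_n=(Z_{n-v},\dots,Z_{n-v-d+1})$, for any horizon $v\ge1$.

It also holds for absolutely regular sequences, whatever the rate of the coefficients $\beta_v$. Indeed, for bounded $Y_0$ and any $\sigma(X_0,\mathcal F_{-v})$-measurable $f$ with $|f|\le1$, comparison with the product measure gives $|E(Y_0-m(X_0))f|\le4\|Y_0\|_\infty\beta_v$. The general case follows by truncation.

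**DEFINITION 2.2.** A kernel is *monotone* if $K(x)=H(\|x\|)$, where $H:\mathbb R_+\to[0,1]$ is nonincreasing, $H(0+)=H(0)>0$ and $\int H(s)s^{d-1}ds<\infty$. It *has a jump* if $H$ is discontinuous.

**THEOREM 2.1.** *Let $K$ be a monotone kernel with a jump. Assume $nh_n^d\to\infty$ and, for some $c_1,c_2>0$ and all large $n$,*
$$c_1\frac{h_n}{n}\le h_n-h_{n+1}\le c_2\frac{h_n}{n}.\tag{2.2}$$
*Then $(m_n)$ is weakly universally Cesàro consistent. It is strongly universally Cesàro consistent if and only if*
$$\sum_{n=1}^\infty\frac1n\exp(-\varepsilon nh_n^d)<\infty\qquad\text{for every }\varepsilon>0.\tag{2.3}$$
*If (2.3) fails, there is an ergodic counterexample in which $X_0$ is bounded and $Y_n$ is a fair sign independent of $\sigma(X_n,\mathcal F_{n-1})$.*

Condition (2.3) holds if $nh_n^d/\log\log n\to\infty$, and fails if $nh_n^d=O(\log\log n)$.

We next consider all bandwidths with
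$$h_n\downarrow0,\qquad nh_n^d\to\infty,\qquad\Lambda:=\sup_nh_n/h_{2n}<\infty.\tag{2.4}$$
These include the bandwidths of Walk (2005). From now on $N$ runs through the powers of $2$, and
$$I_N:=\{N,\dots,2N-1\},\qquad\lambda_N:=Nh_N^d.$$
For $0<\varepsilon<1$, let $\ell_N(\varepsilon)$ be the largest $\ell\in\{1,\dots,N\}$ such that
$$h_n-h_{n+\ell-1}\le h_Ne^{-\varepsilon\lambda_N}\quad\text{for at least }\varepsilon N\text{ indices }n\in I_N .$$
It measures how long the bandwidth stays almost constant, and it is nonincreasing in $\varepsilon$.

**THEOREM 2.2.** *Let $K$ be a monotone kernel and assume (2.4).*

a) *If $K$ has a jump, $(m_n)$ is weakly universally Cesàro consistent if and only if $\ell_N(\varepsilon)/N\to0$ for every $\varepsilon\in(0,1)$.*

b) *If $\sum_N\ell_N(\varepsilon)/N<\infty$ for every $\varepsilon\in(0,1)$, or if $K$ is continuous, then $(m_n)$ is strongly and weakly universally Cesàro consistent.*

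The continuous case is the easy one. It is included to show that the additional conditions are due to the jump alone. If $h_n$ is constant on each $I_N$, then $\ell_N(1/2)\ge N/2$, so a kernel with a jump is not even weakly consistent. We do not claim that the series condition in b) is necessary for bandwidths outside (2.2).

**THEOREM 2.3.** *Let $K$ be the naive kernel and $h_n=n^{-1/(d+2)}$. Assume that $X_0$ and $Y_0$ are bounded, that $E(Y_0\mid X_0,\mathcal F_{-1})=m(X_0)$, and that $m$ is Lipschitz continuous. Then*
$$\Delta_n=O\big(n^{-2/(d+2)}\log^2n\big)\quad\text{a.s.}$$

The exponent is the optimal one for independent data (Stone (1982)).

## 3. Proofs

Lemmas 3.1–3.5 give the positive results; the key step for kernels with a jump is Lemma 3.3. Lemma 3.6 gives the counterexamples. We assume (2.4) throughout. Under the hypotheses of Theorem 2.1 we may change finitely many bandwidths, and the constants, so that (2.4) holds and (2.2) holds for all $n$. The letter $c$ denotes constants that do not depend on $N$.

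Put
$$R_N:=\frac1N\sum_{n\in I_N}|m_n(X_{n+1})-m(X_{n+1})|^2 .$$
Then $\Delta_n\to0$ is equivalent to $R_N\to0$, and likewise for the expectations. When $N$ is fixed we write $h:=h_N$, so that $h/\Lambda\le h_n\le h$ on $I_N$. For a function $G$ on $\mathbb R_+$ and a sequence $y=(y_i)$, set
$$D_n:=\max\Big\{\delta,\sum_{i=1}^nK_{h_n}(X_{n+1}-X_i)\Big\},\qquad A_n(G,y):=\frac1{D_n}\sum_{i=1}^nG\Big(\frac{\|X_{n+1}-X_i\|}{h_n}\Big)y_i .$$
Thus $m_n(X_{n+1})=A_n(H,Y)$.

Partition $\mathbb R^d$ into the cubes $Q_a:=\sigma h(a+[0,1)^d)$, $a\in\mathbb Z^d$. We choose $\sigma,b>0$, independent of $N$, such that $K_{h_n}(x-x')\ge b$ whenever $n\in I_N$ and $x,x'$ lie in the same cube. Call $n$ the *$k$-th visit to $Q_a$* if it is the $k$-th index in $I_N$ with $X_{n+1}\in Q_a$. In that case
$$D_n\ge\max\{\delta,b(k-1)\}\ge c_0k,\qquad c_0:=\min\{\delta,b/2\}.\tag{3.1}$$
Counting visits to small cells is a familiar device for arbitrary designs; compare Kulkarni and Posner (1995).

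For nonincreasing $G\ge0$ put $[G]:=\sum_aG(\operatorname{dist}(Q_a,Q_0)/h)$. This number does not depend on $N$, and $[H]<\infty$. The first lemma holds for every realization. It takes the place of the covering lemma of Devroye and Krzyżak (1989).

**LEMMA 3.1.** *If $G$ is nonincreasing and $0\le G\le H$, then for every real sequence $y$,*
$$\sum_{n\in I_N}A_n(G,y)^2\le\frac{4[G]}{c_0}\sum_{i=1}^{2N}y_i^2 .$$

PROOF. We may assume $y_i\ge0$. Fix $a$, and put $\kappa_i:=G(\operatorname{dist}(Q_a,Q_{a'})/h)$ if $X_i\in Q_{a'}$. Let $f$ be the nonincreasing step function on $(0,\infty)$ that takes the value $y_i$ on an interval of length $\kappa_i$, $1\le i\le2N$, and vanishes afterwards. Then $F(t):=t^{-1}\int_0^tf$ is nonincreasing.

Let $n$ be the $k$-th visit to $Q_a$. In the numerator of $A_n(G,y)$ the weight of $y_i$ is at most $\kappa_i$, and the weights sum to at most $D_n$. Hence $A_n(G,y)\le F(D_n)\le F(c_0k)$. Hardy's inequality $\int F^2\le4\int f^2$ (Hardy *et al.* (1952), Theorem 327) gives
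$$\sum_{k\ge1}F(c_0k)^2\le\frac1{c_0}\int_0^\infty F^2\le\frac4{c_0}\sum_{i=1}^{2N}\kappa_iy_i^2 .$$
Now sum over $a$. □

We call $(\xi_i)$ a *noise of lag $v$* if $|\xi_i|\le1$, $\xi_i$ is $\mathcal F_i$-measurable and $E(\xi_i\mid X_i,\mathcal F_{i-v})=0$.

**LEMMA 3.2.** *Let $\xi$ be a noise of lag $v$. Let $U_1,\dots,U_L$ be Borel sets that cover no point more than $\nu$ times, and let $\mathcal C_a$ be a family of at most $J$ Borel subsets of $U_a$. Put*
$$M_a:=\max_{C\in\mathcal C_a}\max_{n\le2N}\Big|\sum_{i=1}^n\xi_i\mathbf 1_C(X_i)\Big| .$$
*Then for $\theta>0$,*
$$P\Big(\sum_{a=1}^LM_a>\theta N\Big)\le v(2J)^L\binom{2\nu N+L}{L}\exp\Big(-\frac{\theta^2N}{4\nu^2v^2}\Big).$$

PROOF. Split $\{1,\dots,2N\}$ into residue classes modulo $v$. On the event in question, the corresponding sum of maxima exceeds $\theta N/v$ for at least one class. Fix a class, and use only its indices.

The sum of maxima then equals $\sum_i\xi_i\varphi_i$, where
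$$\varphi_i=\sum_a\epsilon_a\mathbf 1_{C_a}(X_i)\,\mathbf 1\{\#\{j\le i:X_j\in U_a\}\le z_a\}$$
for some signs $\epsilon_a$, sets $C_a\in\mathcal C_a$ and integers $z_a\ge0$ with $\sum z_a\le2\nu N$. There are at most $(2J)^L\binom{2\nu N+L}{L}$ such choices.

For each fixed choice, $\varphi_i$ is $\sigma(X_i,\mathcal F_{i-v})$-measurable. So the $\xi_i\varphi_i$ are at most $2N$ martingale differences bounded by $\nu$. The inequality of Azuma (1967) and a union bound finish the proof. □

Now fix a radius $s>0$ and a precision $\eta\in(0,1]$. Let $U_a$ be the set of points within distance $2sh$ of $Q_a$. No point lies in more than $\nu$ of these sets, where $\nu$ does not depend on $N$. For $n\in I_N$ define
$$S_n:=\#\big\{1\le i\le n:\ \big|\|X_{n+1}-X_i\|-sh_n\big|\le s\eta h/2\big\},$$
$$B_n:=\#\big\{n+1-2N\le i\le n+1:\ \|X_{n+1}-X_i\|\le2sh\big\}\ge1 .$$
Thus $S_n$ counts the observations in a thin shell around the edge of the window.

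For a single $n$ this shell may contain most of the local observations. However, stationarity allows us to move all the shells to a common center, where they hardly overlap. Shifting a forward forecast to a backward one goes back to Bailey (1976).

**LEMMA 3.3.** *Let $I'\subset I_N$ be such that every closed interval of length $\eta h$ contains $h_n$ for at most $\ell$ indices $n\in I'$. Then*
$$E\sum_{n\in I'}\frac{S_n}{B_n}\le\ell,\qquad E\sum_{n\in I'}\frac{S_n}{D_n}\le c\,\ell\log(2N).\tag{3.2}$$
*Moreover, for every $T>0$,*
$$\#\{n\in I_N:B_n>TD_n\}\le cN/T .\tag{3.3}$$

PROOF. Let $B^a:=\#\{-N<i\le2N:X_i\in U_a\}$. Then $\sum_aB^a\le3\nu N$, and $B_n\le B^a$ for every visit $n$ to $Q_a$. By (3.1), the $k$-th visit can satisfy $B_n>TD_n$ only if $k<B^a/(c_0T)$. This proves (3.3).

Put
$$D_n':=\max\big\{\delta,\ b\,\#\{n+1-N\le i\le n:X_i\text{ lies in the cube of }X_{n+1}\}\big\}.$$
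Then $D_n'\le D_n$, and $D_n'\ge c_0k$ at a $k$-th visit.

Shift time so that $n+1$ becomes $0$. This turns $B_n$ and $D_n'$ into variables $B$ and $D'$ that do not depend on $n\in I_N$. It turns $S_n$ into a variable bounded by
$$S_n^0:=\#\big\{-2N\le i\le-1:\ \big|\|X_0-X_i\|-sh_n\big|\le s\eta h/2\big\}.$$
An index $i$ is counted in $S_n^0$ for at most $\ell$ values $n\in I'$, and if it is counted at all, it is counted in $B$. Hence $\sum_{n\in I'}S_n^0\le\ell B$. By stationarity this gives the first bound in (3.2), and also
$$E\sum_{n\in I'}\frac{S_n}{D_n}\le\ell\,E\frac B{D'}=\frac\ell NE\sum_{n\in I_N}\frac{B_n}{D_n'}\le\frac\ell N\,E\sum_aB^a\sum_{k=1}^N\frac1{c_0k}\le c\,\ell\log(2N).\qquad\square$$

Let $\mathcal C_a$ consist of the closed balls with center in an $(s\eta h/4)$-net of $Q_a$ and radius in an $(s\eta h/4)$-net of $[0,sh]$. These balls lie in $U_a$, and we can take $J\le c\eta^{-(d+1)}$.

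Let $W$ be the indicator of $[0,s)$ or $[0,s]$, and let $n$ be a visit to $Q_a$. Some $C\in\mathcal C_a$ satisfies $\mathbf 1_C(X_i)=W(\|X_{n+1}-X_i\|/h_n)$ for all $1\le i\le n$ not counted in $S_n$. Therefore, for a noise $\xi$,
$$|A_n(W,\xi)|\le(M_a+S_n)/D_n .\tag{3.4}$$

In the next two lemmas $\mathcal N$ is an infinite set of powers of $2$, and we assume that
$$K\text{ is continuous,}\quad\text{or}\quad\sum_{N\in\mathcal N}\ell_N(\varepsilon)/N<\infty\ \text{ for every }\varepsilon\in(0,1).\tag{3.5}$$
We use the subadditive functional
$$\langle u_n\rangle:=\limsup_{N\in\mathcal N}\Big(\frac1N\sum_{n\in I_N}u_n^2\Big)^{1/2}.$$
For $q\in\mathbb N$ put $H_q:=q^{-1}\sum_{j=1}^q\mathbf 1\{H>j/q\}$ and $G_q:=\min\{H,1/q\}$. Then $0\le H-H_q\le G_q$, and $H_q$ has bounded support. By Lemma 3.1 and dominated convergence,
$$\langle A_n(G_q,1)\rangle^2\le8[G_q]/c_0\to0\qquad(q\to\infty).\tag{3.6}$$
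The invariant $\sigma$-field is denoted by $\mathcal I$.

**LEMMA 3.4.** *Under (3.5), every noise $\xi$ satisfies $\langle A_n(H,\xi)\rangle=0$ a.s.*

PROOF. Fix $q$, $\rho>0$ and $\varepsilon\in(0,1)$, and take $\eta:=e^{-\varepsilon\lambda_N}$. Each nonempty set $\{H>j/q\}$ is an interval with endpoints $0$ and $s_j\in(0,\infty)$. Let $M_a^j$ and $S_n^j$ be the quantities above for $s=s_j$, and put $\chi_n:=\mathbf 1\{\|X_{n+1}\|\le\rho\}$. Since $|A_n(H_q,\xi)|\le1$, (3.4) yields
$$|A_n(H,\xi)|\le A_n(G_q,1)+(1-\chi_n)+\sum_ju_n^j+w_n,\tag{3.7}$$
where, for a visit $n$ to $Q_a$,
$$u_n^j:=\chi_n\min\Big\{1,\frac{M_a^j}{D_n}\Big\},\qquad w_n:=\min\Big\{1,\sum_j\frac{S_n^j}{qD_n}\Big\}.$$

We first bound $u_n^j$. The constants may depend on $q$, $\rho$ and the lag, but not on $\varepsilon$. The number $L$ of cubes that meet $\{\|x\|\le\rho\}$ is at most $ch^{-d}=cN/\lambda_N=o(N)$. Thus
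$$\log\Big[(2J)^L\binom{2\nu N+L}L\Big]\le c\varepsilon N+o(N).$$
Apply Lemma 3.2 to these cubes, with $\theta$ a sufficiently large multiple of $\sqrt\varepsilon$. By the Borel–Cantelli lemma, a.s. $\sum_aM_a^j\le c\sqrt\varepsilon N$ for large $N$. Since $\sum_k\min\{1,M/(c_0k)\}^2\le2M/c_0$, it follows from (3.1) that
$$\langle u_n^j\rangle^2\le c\sqrt\varepsilon\quad\text{a.s.}$$

We next bound $w_n$. Suppose that the series in (3.5) converge. Then $\ell:=\ell_N(\varepsilon)<N$ for large $N\in\mathcal N$. By maximality of $\ell$, the set
$$I':=\{n\in I_N:h_n-h_{n+\ell}>\eta h\}$$
omits fewer than $\varepsilon N$ indices of $I_N$. By monotonicity of $(h_n)$, it satisfies the hypothesis of Lemma 3.3. For each radius $s_j$, (3.3) gives
$$\frac1N\sum_{n\in I_N}\min\Big\{1,\frac{S_n}{D_n}\Big\}\le\varepsilon+\frac cT+\frac TN\sum_{n\in I'}\frac{S_n}{B_n}.$$
By (3.2), the expectations of the last term are summable over $\mathcal N$, so this term tends to zero a.s. Letting $T\to\infty$, we obtain $\langle w_n\rangle^2\le q\varepsilon$ a.s.

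Suppose instead that $H$ is continuous. Then $H(s_j)=j/q$, so the $s_j$ are distinct. Since $\eta\to0$, for large $N$ the intervals $[s_j(1-\Lambda\eta),s_j(1+\Lambda\eta)]$ are disjoint and $G_q\ge1/(2q)$ on them. Hence $w_n\le2A_n(G_q,1)$.

In both cases, let $\varepsilon\to0$ in (3.7). The ergodic theorem gives
$$\langle A_n(H,\xi)\rangle\le3\langle A_n(G_q,1)\rangle+\big(2P(\|X_0\|>\rho\mid\mathcal I)\big)^{1/2}\quad\text{a.s.}$$
Finally let $\rho\to\infty$ and $q\to\infty$, and use (3.6). □

The passage to unbounded responses is a truncation argument in the manner of Györfi (1991).

**LEMMA 3.5.** *Under (3.5), every admissible sequence satisfies $R_N\to0$ a.s. and $ER_N\to0$ along $\mathcal N$.*

PROOF. Let $g$ be continuous with compact support and modulus of continuity $\omega$. If $H_q$ vanishes beyond $s$, then
$$|A_n(H,g(X))-g(X_{n+1})|\le\omega(sh_n)+2\|g\|_\infty A_n(G_q,1)+|g(X_{n+1})|\mathbf 1\{D_n=\delta\}.$$
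By (3.1), the last term is nonzero for at most $ch^{-d}=o(N)$ indices in $I_N$. Hence, by (3.6),
$$\langle A_n(H,g(X))-g(X_{n+1})\rangle=0 .\tag{3.8}$$

Let $Y_i':=Y_i\mathbf 1\{|Y_i|\le T\}$, and define the stationary sequences
$$\xi_i:=Y_i'-E(Y_i'\mid X_i,\mathcal F_{i-v}),\qquad Z_i:=Y_i-g(X_i)-\xi_i .$$
Then $\xi/(2T)$ is a noise of lag $v$, and
$$\|Z_0\|_2\le\|Y_0-Y_0'\|_2+\|E(Y_0\mid X_0,\mathcal F_{-v})-m(X_0)\|_2+\|(m-g)(X_0)\|_2 .$$
By (2.1), all three terms can be made arbitrarily small by the choice of $T$, $v$ and $g$.

We have
$$m_n(X_{n+1})-m(X_{n+1})=[A_n(H,g(X))-g(X_{n+1})]+A_n(H,\xi)+A_n(H,Z)+(g-m)(X_{n+1}).$$
So (3.8), Lemmas 3.4 and 3.1 and the ergodic theorem give
$$\limsup_{N\in\mathcal N}R_N\le c\,E\big(Z_0^2+(g-m)^2(X_0)\mid\mathcal I\big)\quad\text{a.s.},$$
where $c$ does not depend on $T,v,g$. The expectation of the right side is arbitrarily small, so the left side vanishes a.s.

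Finally, Lemma 3.1 gives $R_N\le cN^{-1}\sum_{i=1}^{2N}(Y_i^2+m(X_i)^2)$. Thus $(R_N)$ is uniformly integrable, and the expectations converge as well. □

The counterexample runs a bisection at each of infinitely many scales, and each scale guesses the sample size from its own clock. Independent events on an adding machine are used for a different counterexample by Morvai and Weiss (2011).

**LEMMA 3.6.** *Let $K$ have a jump, let $\alpha,\varepsilon>0$, and let $N_1<N_2<\cdots$ be powers of $2$. Put $k_j:=\lceil\alpha\lambda_{N_j}\rceil$, and assume*
$$h_{N_{j+1}}\le5^{-k_j}h_{N_j}.\tag{3.9}$$
*Let integers $1\le\ell_j\le N_j$ and sets $I_j'\subset I_{N_j}$ with $|I_j'|\ge\varepsilon N_j$ satisfy*
$$h_n-h_{n+\ell_j-1}\le4^{-k_j}h_{N_j},\qquad n\in I_j' .\tag{3.10}$$
*Then there is a stationary ergodic sequence in which $X_0$ is bounded and $Y_n$ is a fair sign independent of $\sigma(X_n,\mathcal F_{n-1})$, with the following property. There are a $\sigma$-field $\mathcal U$, independent events $\Omega_j\in\mathcal U$ and a constant $c_*>0$ such that, for all large $j$,*
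$$P(\Omega_j)\ge\frac{\ell_j}{4N_j},\qquad E(\Delta_{3N_j}\mid\mathcal U)\ge c_*\ \text{ on }\Omega_j .$$

PROOF. Rescaling the norm and $H$, we may assume that the first unit vector $e_1$ has norm one. Choose $s_0>0$ with
$$\beta:=\tfrac18\big(H(s_0-)-H(s_0+)\big)>0,$$
and put $k_j^+:=k_j+\lfloor\beta k_j\rfloor\le2k_j$. Note that $k_j\to\infty$.

Let $r_j$ be the integer power of $2$ with $\frac12 4^{-k_j}h_{N_j}<r_j\le4^{-k_j}h_{N_j}$. Let $r_0>r_1$ be a large power of $2$, to be fixed in Step 3. By (3.9), all ratios $r_{j-1}/r_j$ are integers, and
$$h_{N_j}/r_l\le2(4/5)^{k_l}5^{-(j-l-1)},\qquad1\le l<j .\tag{3.11}$$

*Step 1: construction.* Let $(Y_t)$ be independent fair signs. All auxiliary variables below are independent of these signs and of each other.

Choose primes $P_j\in(2N_j,4N_j)$; they are distinct. Let $\phi_j$ be uniform on $\{0,\dots,P_j-1\}$, and define the clock
$$\tau_j(t):=(t-1-\phi_j)\bmod P_j .$$
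It divides $\mathbb Z$ into *blocks* of level $j$, on which it runs from $0$ to $P_j-1$. Put $\mathcal U:=\sigma(\phi_1,\phi_2,\dots)$ and $\Omega_j:=\{\phi_j<\ell_j\}$. These events are independent and have the required probabilities.

We shall set
$$X_t:=\sum_{j\ge1}r_jx_j(t)\in[0,r_0]^d,\qquad x_j(t)\in\{0,\dots,r_{j-1}/r_j-1\}^d,$$
and define the digits $x_j(t)$ by induction on $j$.

Call $(x_1(t),\dots,x_{j-1}(t))$ the *cell* of $t$. The *rank* of $t$ is the number of earlier times in its block of level $j$ with the same cell. Each block has a shift $\zeta$, uniform on $\{0,\dots,k_j^+-1\}$. Write
$$\text{rank}+\zeta=zk_j^++p-1,\qquad z\ge0,\quad1\le p\le k_j^+ .$$
Times with the same block, cell and $z$ form a *group*, and $p$ is the position within the group. Positions $p\le k_j$ are *writing* positions, and the others are *reading* positions. Each triple (block, cell, $z$) has an *anchor*, uniform on the set of digits of level $j$.

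Let $y_p$ be the response at position $p$ of a group, with $y_p:=0$ if that position is absent. Put
$$\theta_p:=\frac{s_0h_{N_j}}\Lambda\sum_{1\le l<p}3^{-l}y_l,\qquad1\le p\le k_j+1 .$$
A time $t$ at writing position $p$ receives the offset $\psi:=\theta_p$. A reading time $t$ receives $\psi:=\theta_{k_j+1}+s_0h_{\tau_j(t)}$. In both cases
$$x_j(t):=\text{anchor}+\lfloor\psi/r_j\rfloor e_1\pmod{r_{j-1}/r_j}.$$

By induction, $X_t$ depends only on the auxiliary variables and on $(Y_i)_{i<t}$. Hence $Y_t$ has the required independence, and $m=0$.

To generate the shifts and anchors, attach an independent supply of them to every time, and let each block use the supply at its first time. Then $(X_t,Y_t)$ is a factor of the product of an i.i.d. sequence and the rotation by $(1,1,\dots)$ on $\prod_j\mathbb Z/P_j\mathbb Z$. The rotation is ergodic because the primes are distinct, and an i.i.d. sequence is mixing. Thus $(X_t,Y_t)$ is stationary and ergodic.

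*Step 2: a large error.* From now on we condition on $\mathcal U$, assume that $\Omega_j$ occurs, and let $j$ be large. Write $N=N_j$, $h=h_N$ and $k=k_j$. For $\tau\in I_j'$ put
$$n:=\tau+\phi_j,\qquad t:=n+1 .$$
Then $N\le n<3N$ and $\tau_j(t)=\tau$. The block of $t$ begins at time $\phi_j+1\ge1$. By (3.10), $0\le h_\tau-h_n\le4^{-k}h$.

Let $F_t$ be the sum of $K_h(X_t-X_i)$ over all $1\le i\le n$ outside the level $j$ group of $t$. Consider the following conditions on $t$ and this group:

1. $t$ is a reading time;
2. $z\ge1$, so that all writing positions are present before any reading position;
3. the first coordinate of the anchor, multiplied by $r_j$, lies in $[3s_0h,\,r_{j-1}-3s_0h]$;
4. $|y_1+\dots+y_k|\le\beta k$;
5. $F_t\le\beta k$.

Suppose that all five hold, and let $i$ be the time at writing position $p$. By condition 3, no modular reduction occurs at level $j$ for $i$ or $t$. Rounding and the finer digits contribute $O(r_j)$. Thus
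$$X_t-X_i=(s_0h_\tau+\theta_{k+1}-\theta_p)e_1+O(4^{-k}h).$$
Also
$$|\theta_{k+1}-\theta_p|\le\frac{s_0h_\tau}2,\qquad y_p(\theta_{k+1}-\theta_p)\ge\frac{s_0h}{2\Lambda}3^{-k}.$$
For large $j$ it follows that $\|X_t-X_i\|>s_0h_n$ if $y_p=1$, and $\|X_t-X_i\|<s_0h_n$ if $y_p=-1$. With $\bar H:=(H(s_0-)+H(s_0+))/2\le1$, this gives
$$K_{h_n}(X_t-X_i)\,y_p\le\bar Hy_p-4\beta .$$

By condition 4, the writing times contribute at most $-3\beta k$ to the numerator of $m_n(X_t)$. The earlier reading times of the group contribute at most $\beta k$, and so do the times outside the group. The denominator is at most $2k$. Hence
$$m_n(X_{n+1})\le-\beta/2 .\tag{3.12}$$

*Step 3: frequency of the five conditions.* The shift $\zeta$ is independent of the rank. So condition 1 has probability $\lfloor\beta k\rfloor/k_j^+\ge\beta/2$.

Condition 2 fails for at most $2k(r_0/r_{j-1})^d$ times of the block. This number is $O(N(h/r_{j-1})^d)=o(N)$ by (3.11). Condition 3 fails with probability $O(h/r_{j-1})=o(1)$.

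Whether a time is a writing time of a given group is determined by the auxiliary variables and the earlier responses. By orthogonality, the sum of $(y_1+\dots+y_k)^2$ over all groups of the block therefore has expectation at most $P_j$. So the expected number of times in the block that violate condition 4 is at most $2kP_j/(\beta k)^2=o(N)$.

For condition 5, fix $1\le i\le n$. Let $\Gamma_l$ be the event that $i$ and $t$ belong to the same group of level $l$, and let $\Gamma_0$ be the sure event. Let $\mathcal G_l$ be generated by all clocks, responses and shifts, and by the anchors of levels at most $l$. Then $\Gamma_{l+1}\in\mathcal G_l$. On $\Gamma_{l+1}^c$, the digits $x_{l+1}(i)$ and $x_{l+1}(t)$ are independent and uniform given $\mathcal G_l$.

For $0\le l<j$, prescribe the digits of $i$ and $t$ at levels $l+1,\dots,j$. By successive conditioning, the probability given $\mathcal G_l$ that these digits occur and that $\Gamma_{l+1},\dots,\Gamma_j$ all fail is at most $(r_j/r_l)^{2d}$. Summing over the prescribed digits gives
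$$\begin{aligned}
E\big[K_h(X_t-X_i);\,\Gamma_l\cap\Gamma_{l+1}^c\cap\dots\cap\Gamma_j^c\big]
&\le P(\Gamma_l)\Big(\frac{r_j}{r_l}\Big)^d\sum_{x\in r_j\mathbb Z^d}\ \sup_{u\in[-r_j,r_j]^d}K_h(x+u)\\
&\le c\,P(\Gamma_l)\,(h/r_l)^d .
\end{aligned}$$
The last step uses $r_j\le h$ and the monotonicity and integrability of $K$. Its constant depends only on $K$.

Now $\sum_iP(\Gamma_l)\le2k_l$ for $l\ge1$, and $\sum_iP(\Gamma_0)\le3N$. By (3.11),
$$EF_t\le c\Big(\frac{\lambda_N}{r_0^d}+\sum_{l=1}^{j-1}k_l\Big(\frac h{r_l}\Big)^d\Big)\le c\Big(\frac k{\alpha r_0^d}+1\Big),$$
where $c$ does not depend on $j$ or $r_0$. By Markov's inequality we can fix $r_0$ so large that condition 5 fails with probability at most $\beta/4$ for all large $j$.

Altogether, the expected number of $\tau\in I_j'$ for which all five conditions hold is at least
$$|I_j'|\beta/4-o(N)\ge\varepsilon\beta N/5 .$$
All bounds are uniform in the clocks. By (3.12), the lemma holds with $c_*=\varepsilon\beta^3/60$. □

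PROOF OF THEOREM 2.2. Part b) is Lemma 3.5 with $\mathcal N$ the set of all powers of $2$.

Suppose that $\ell_N(\varepsilon)/N\to0$ for every $\varepsilon$. By a diagonal argument and monotonicity in $\varepsilon$, every infinite set of powers of $2$ has an infinite subset $\mathcal N$ that satisfies (3.5). By Lemma 3.5, every subsequence of $(ER_N)$ thus has a further subsequence tending to zero. Hence $ER_N\to0$.

Conversely, let $K$ have a jump, and let $\limsup\ell_N(\varepsilon)/N>0$ for some $\varepsilon$. Put $\alpha:=\varepsilon/2$. Then $e^{-\varepsilon\lambda_N}\le4^{-\lceil\alpha\lambda_N\rceil}$ for large $N$. Choose large $N_j$, increasing fast enough for (3.9), such that $\ell_{N_j}(\varepsilon)/N_j$ is bounded away from zero. Lemma 3.6 applies with $\ell_j:=\ell_{N_j}(\varepsilon)$. It gives an admissible sequence with $\liminf_jE\Delta_{3N_j}>0$. □

PROOF OF THEOREM 2.1. For $n\in I_N$ and $\ell\le N$, (2.2) implies
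$$\frac{c_1}{4\Lambda^2}\,\frac{\ell-1}N\,h_N\le h_n-h_{n+\ell-1}\le c_2\,\frac{\ell-1}N\,h_N .\tag{3.13}$$
Hence $\ell_N(\varepsilon)/N\le1/N+ce^{-\varepsilon\lambda_N}$, and Theorem 2.2 a) gives weak consistency. Since $\Lambda^{-d}\le nh_n^d/\lambda_N\le2$ on $I_N$, condition (2.3) is equivalent to
$$\sum_Ne^{-\varepsilon\lambda_N}<\infty\quad\text{for every }\varepsilon>0 .$$
So Theorem 2.2 b) shows that (2.3) is sufficient for strong consistency.

Suppose that this series diverges for some $\varepsilon$. Put $\alpha:=\varepsilon/\log16$ and $k(u):=\lceil\alpha\lambda_{2^u}\rceil$. Then $k(u)\to\infty$ and $\sum_u16^{-k(u)}=\infty$. By (2.2), $h_{2N}\le e^{-c_1/2}h_N$. With $B:=(2\log5)/c_1$, it follows that
$$u'-u\ge Bk(u)\quad\text{implies}\quad h_{2^{u'}}\le5^{-k(u)}h_{2^u}.$$

We select separated scales without losing divergence. Go through the integers $u\ge1$ in order of nondecreasing $k(u)$. Keep $u$ unless $|u-u_0|<Bk(u)$ for some $u_0$ kept earlier. Any two kept integers then satisfy $|u-u'|\ge B\max\{k(u),k(u')\}$. For every $u$ there is a kept $u_0$, possibly $u$ itself, with
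$$16^{-k(u)}\le4^{-k(u_0)}\,4^{-|u-u_0|/B}.$$
Summation over $u$ shows that $\sum_{u\text{ kept}}4^{-k(u)}=\infty$.

Let $N_1<N_2<\cdots$ be the numbers $2^u$ with $u$ kept. They satisfy (3.9). We may assume $c_2\ge1$. By (3.13), condition (3.10) holds with
$$I_j':=I_{N_j},\qquad\ell_j:=\lceil N_j4^{-k_j}/c_2\rceil .$$
For the sequence given by Lemma 3.6 we have $\sum P(\Omega_j)=\infty$. By independence, a.s. infinitely many $\Omega_j$ occur. Thus
$$\limsup_jE(\Delta_{3N_j}\mid\mathcal U)\ge c_*\quad\text{a.s.}$$
Since $0\le\Delta_n\le1$ for this sequence, conditional dominated convergence shows that $\Delta_n\to0$ a.s. is impossible. □

PROOF OF THEOREM 2.3. After scaling, $\xi_i:=Y_i-m(X_i)$ is a noise of lag $1$. Take $s=1$ and $\eta=N^{-2}$. Only $O(h^{-d})$ cubes meet the support of $\mu$, so the number of balls in their families $\mathcal C_a$ is polynomial in $N$.

For such a ball $C$ and $1\le z\le2N$, let $\varphi_i$ indicate that $i$ is among the first $z$ indices in $\{1,\dots,2N\}$ with $X_i\in C$. Then $\sum\varphi_i\le z$ and
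$$E(e^{t\xi_i\varphi_i}\mid X_i,\mathcal F_{i-1})\le e^{t^2\varphi_i/2}.$$
Hence $E\exp(t\sum\xi_i\varphi_i)\le e^{t^2z/2}$ for all real $t$. By a union bound and the Borel–Cantelli lemma, a.s. for large $N$ we have $|\sum\xi_i\varphi_i|\le c\sqrt{z\log N}$ for all $C$ and $z$.

The ball used in (3.4) contains at most $D_n+S_n$ of the points $X_1,\dots,X_n$. Therefore
$$|A_n(H,\xi)|\le\min\Big\{1,\frac{c\sqrt{(D_n+S_n)\log N}+S_n}{D_n}\Big\},\qquad\text{and so}\qquad A_n(H,\xi)^2\le c\,\frac{\log N+S_n}{D_n}.$$
The squared bias $|A_n(H,m(X))-m(X_{n+1})|^2$ is at most $ch^2$ if the window contains an observation, and at most $c/D_n$ otherwise. By (3.1), $\sum_{n\in I_N}1/D_n\le ch^{-d}\log N$.

For large $N$, Lemma 3.3 applies with $I'=I_N$ and $\ell=1$. Since $\sum_{N\ge2}(\log N)^{-2}<\infty$ over the powers of $2$, (3.2) and the Borel–Cantelli lemma give $\sum_{n\in I_N}S_n/D_n=O(\log^3N)$ a.s. Consequently
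$$NR_N=O\big(Nh^2+h^{-d}\log^2N+\log^3N\big)=O\big(N^{d/(d+2)}\log^2N\big)\quad\text{a.s.}$$
Summing over the powers of two $N\le n$ completes the proof. □

## References

Azuma, K. (1967). Weighted sums of certain dependent random variables, *Tôhoku Mathematical Journal*, **19**, 357–367.

Bailey, D. H. (1976). *Sequential Schemes for Classifying and Predicting Ergodic Processes*, Ph.D. thesis, Stanford University.

Bhattacharjee, R., So, G. and Dasgupta, S. (2025). Consistency of the $k_n$-nearest neighbor rule under adaptive sampling, *Advances in Neural Information Processing Systems*, **38**.

Biau, G., Bleakley, K., Györfi, L. and Ottucsák, G. (2010). Nonparametric sequential prediction of time series, *Journal of Nonparametric Statistics*, **22**, 297–317.

Devroye, L. and Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate, *Journal of Statistical Planning and Inference*, **23**, 71–82.

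Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation, *Annals of Statistics*, **8**, 231–239.

Györfi, L. (1991). Universal consistencies of a regression estimate for unbounded regression functions, *Nonparametric Functional Estimation and Related Topics* (ed. G. Roussas), 329–338, Kluwer, Dordrecht.

Györfi, L., Morvai, G. and Yakowitz, S. (1998). Limits to consistent on-line forecasting for ergodic time series, *IEEE Transactions on Information Theory*, **44**, 886–892.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*, Springer, New York.

Hansmann, M., Kohler, M. and Walk, H. (2019). On the strong universal consistency of local averaging regression estimates, *Annals of the Institute of Statistical Mathematics*, **71**, 1233–1263.

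Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd ed., Cambridge University Press, Cambridge.

Kulkarni, S. R. and Posner, S. E. (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling, *IEEE Transactions on Information Theory*, **41**, 1028–1039.

Kulkarni, S. R., Posner, S. E. and Sandilya, S. (2002). Data-dependent $k_n$-NN and kernel estimators consistent for arbitrary processes, *IEEE Transactions on Information Theory*, **48**, 2785–2788.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, *Machine Learning*, **2**, 285–318.

Morvai, G. and Weiss, B. (2011). Nonparametric sequential prediction for stationary processes, *Annals of Probability*, **39**, 1137–1160.

Nadaraya, E. A. (1964). On estimating regression, *Theory of Probability and Its Applications*, **9**, 141–142.

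Nobel, A. B. (1999). Limits to classification and regression estimation from ergodic processes, *Annals of Statistics*, **27**, 262–273.

Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers, *Probability Theory and Related Fields*, **161**, 111–153.

Ryabko, B. Ya. (1988). Prediction of random sequences and universal coding, *Problems of Information Transmission*, **24**, 87–96.

Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression, *Annals of Statistics*, **8**, 240–246.

Stone, C. J. (1977). Consistent nonparametric regression, *Annals of Statistics*, **5**, 595–645.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression, *Annals of Statistics*, **10**, 1040–1053.

Walk, H. (2002). Almost sure convergence properties of Nadaraya-Watson regression estimates, *Modeling Uncertainty* (eds. M. Dror, P. L'Ecuyer and F. Szidarovszky), 201–223, Kluwer, Boston.

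Walk, H. (2005). Strong universal consistency of smooth kernel regression estimates, *Annals of the Institute of Statistical Mathematics*, **57**, 665–685.

Watson, G. S. (1964). Smooth regression analysis, *Sankhyā Series A*, **26**, 359–372.
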